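# Rankings from Pairs: Sampling the Plackett–Luce Model at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively chosen pairwise comparisons are needed to draw a ranking of $n$ items from a Plackett–Luce model whose weights are unknown and arbitrary. For total-variation error $\delta$, the answer is
$$\Theta\Big(n\cdot\min\Big\{n,\ \log n+\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}\Big).$$
If $\delta$ is polynomially small, it is $(1+o(1))\,n\log_2 n$, the cost of noiseless sorting including the constant. An exact sampler, in contrast, needs $n(n-1)/2$ comparisons on every run. We also determine how much listwise feedback can help a learner. After a one-time preprocessing, and whatever the task, a ranking of $k$ items can be replaced by $(1+o(1))\,k\ln k$ comparisons. This constant is optimal too.

## 1 Introduction

Preferences are commonly collected in two ways: a respondent either compares two items or ranks a longer list. The standard models for the two formats, due to Bradley and Terry (1952) and to Luce (1959) and Plackett (1975), share the same parameters. Passing from the second format to the first is easy, because a Plackett–Luce (PL) ranking restricted to a pair is a Bradley–Terry (BT) comparison. This paper is about the opposite direction: *how many BT comparisons does it take to produce one PL ranking?* The answer bounds the advantage of listwise over pairwise feedback for all learning tasks at once. So far, that advantage has been studied one task at a time.

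There is reason to hope for a small answer. Quicksort, run on BT comparisons, orders every pair of items with exactly the PL probability (Ailon, 2008). However, the law of its whole output is not PL. The known ways to get the whole law approximately right are to estimate the weights or to run a Markov chain for each position, and the resulting bounds are quadratic in $n$ or worse.

We settle the question without any assumption on the weights. First, we show that exact sampling has complexity $\Theta(n^2)$. Second, we show that a tiny error removes this obstacle: a ranking within distance $n^{-100}$ of the PL law costs $(1+o(1))\,n\log_2 n$ comparisons. We determine the whole trade-off between these two regimes up to constant factors. Third, we turn any learner that uses rankings of $k$ items into one that uses comparisons, at the optimal asymptotic rate of $k\ln k$ comparisons per ranking.

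Our sampler begins by sorting the items coarsely. This is cheap, because BT comparisons rarely err on distant items. The coarse order supplies upper bounds on ratios of weights, and a rejection sampler turns these bounds into exact draws.

### 1.1 Preliminaries and Notation

The items $[n]=\{1,\dots,n\}$, $n\ge3$, have unknown weights $w_1,\dots,w_n>0$. We write $w(S)=\sum_{i\in S}w_i$. A *comparison* of $i$ and $j$ is won by $i$ with probability $w_i/(w_i+w_j)$, independently of the past. For a *slate* $S\subseteq[n]$, the distribution $\mathrm{PL}_w(S)$ lists the items of $S$ one at a time. When the set $V$ remains, the next item is $j\in V$ with probability $w_j/w(V)$.

Algorithms have free private randomness and must halt almost surely. We count only comparisons. A sampler is *$\delta$-accurate* if, for every $w$, its output is within total-variation distance $\delta$ of $\mathrm{PL}_w([n])$. We let $N(n,\delta)$ be the infimum, over $\delta$-accurate samplers, of the worst-case expected number of comparisons.

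A *transcript* records the comparisons of a run and their outcomes. For every algorithm, the probability of transcript $\tau$ and output $\sigma$ has the form
$$\mathbf P_w[\tau,\sigma]=\alpha(\tau,\sigma)\prod_{(i\text{ beats }j)\in\tau}\frac{w_i}{w_i+w_j},\tag{1}$$
where $\alpha$ does not depend on $w$. We write $H_k=\sum_{i\le k}1/i$. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

**Outline of the paper.** Section 2 discusses earlier work. Section 3 presents the samplers and the three theorems, and Section 4 concludes. Appendices A and B contain the deferred proofs.

## 2 Related Work

**Sampling from comparisons.** The closest work is that of Fotakis, Kalavasis and Tzamos (2022). They draw a single item exactly, with probability proportional to its weight, from passively observed comparisons. We choose the pairs adaptively and draw whole rankings. We have not seen the complexity of this problem treated before, but two bounds follow from known methods.

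The Markov chain in which the current item meets a uniformly random challenger, and the winner stays, mixes in $O(n)$ steps. Running it for each position gives $N(n,\delta)=O(n^2\log(n/\delta))$. Chierichetti et al. (2026) learn the choice probabilities of all slates to accuracy $\xi$ from $O(n\xi^{-3}\log n)$ comparisons. Taking $\xi=\delta/n$ gives $O(n^4\delta^{-3}\log n)$.

**Listwise feedback.** The benefit of larger slates has been quantified for passive estimation (Hajek, Oh and Xu, 2014), top-$k$ identification (Chen, Li and Mao, 2018) and active ranking (Saha and Gopalan, 2019; Ren, Liu and Shroff, 2021). Theorem 3 does not depend on the task.

**Sorting with noise.** Maystre and Grossglauser (2017) bound the displacement of Quicksort under BT noise by summing error probabilities that decay geometrically with distance. We use the same summation for binary search in Lemma 4. Sorting a random sample carefully and then inserting the other items is a device of Falahatgar et al. (2017) and of Gu and Xu (2023). Chierichetti et al. (2026) also group items of similar weight around representatives.

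**Bernoulli factories.** Our rejection step is a Bernoulli race (Dughmi et al., 2017). The handicapped comparison below is a form of the two-coin algorithm (Gonçalves, Łatuszyński and Roberts, 2017). Lemma 1 adapts the random-walk construction of Huber (2016). The lower bound in Theorem 1 is a multivariate use of the boundary argument of Keane and O'Brien (1994).

## 3 Theoretical Results

All our samplers use the following operation. To *compare $j$ to $i$ with handicap $c>0$*, compare them repeatedly, keeping a win of $j$ with probability $\min\{1,c\}$ and a win of $i$ with probability $\min\{1,1/c\}$. Report the first win that is kept. Then $j$ wins with odds $cw_j/w_i$. The expected number of comparisons is at most $\max\{c,1/c\}$. For $c\le1$, it is also at most $1+w_j/w_i$.

### 3.1 Exact Sampling

**Theorem 1.** *For $1\le k<n$, the first $k$ entries of a ranking from $\mathrm{PL}_w([n])$ can be sampled exactly, for every $w$, with $O(nk)$ comparisons in expectation. Every such sampler almost surely makes at least $nk-k(k+1)/2$ comparisons.*

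*Proof.* The upper bound is proved in Appendix A.1. For the lower bound, take a transcript $\tau$ and an output $\sigma$ with $\alpha(\tau,\sigma)>0$. Suppose that item $x$ loses $\ell$ comparisons in $\tau$ and has $s$ predecessors in $\sigma$, where $s=k$ if $x$ is not listed. Give $x$ weight $M\ge1$ and all other items weight 1. By (1) and exactness,
$$\alpha(\tau,\sigma)\,2^{-|\tau|}(1+M)^{-\ell}\le \mathbf P_w[\sigma]\le M^{-s}.$$
Letting $M\to\infty$ gives $\ell\ge s$. The claim follows by summing over $x$. ∎

In particular, no algorithm that ever skips a comparison by transitivity, while comparing each pair at most once, has the PL law. The proof exploits the possibility that an apparently light item is extremely heavy. We next show what can be done once this possibility is excluded.

### 3.2 Sampling from a Coarse Order

An upper bound on a ratio of weights is enough to build a coin whose bias is exactly proportional to that ratio. From here on, $\varepsilon\in(0,1/10]$.

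**Lemma 1.** *Let $r=w_j/w_i$. There are two procedures with outputs in $\{0,1\}$ and the following properties.*

1. *For $u>0$, $\mathrm{Coin}(j,i,u)$ makes $O(u+1/u)$ comparisons in expectation. If $r\le u/2$, it returns 1 with probability $r/u$.*
2. *$\mathrm{Cheap}(j,i)$ makes $1+O(\min\{r,1\})$ comparisons in expectation. If $r\le\varepsilon/2$, it returns 1 with probability $r/(1+\varepsilon)$.*

We store the upper bounds in a *scaffold*. It consists of an ordered partition of $[n]$ into *tiers*, a list of items $b_1,\dots,b_G$, and two integer-valued functions $f\ge1$ and $g\le G$ on the items, both constant on each tier.

We write $m\preceq j$ if the tier of $m$ is not after that of $j$. An ordered pair of distinct items $m\preceq j$ is *distant* if $f(m)\le g(j)$, and *local* otherwise. A distant pair has *depth* $d=g(j)-f(m)$ and *route*
$$(v_0,\dots,v_{d+1})=(m,\ b_{f(m)+1},\dots,b_{g(j)},\ j).$$
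The scaffold is *valid*, with parameter $\Lambda\ge2$, if the following conditions hold.

- **(S1)** If $m\preceq j$, then $w_j\le\Lambda w_m/2$.
- **(S2)** Along every route, each weight is at most $\varepsilon/2$ times the preceding one.
- **(S3)** Every slate $S$ contains at most $\Lambda|S|$ local pairs $(m,j)$ with $w_m>\Lambda w_j$.
- **(S4)** Each value of $f$, and each value of $g$, is taken by at most $\Lambda$ tiers. Among the tiers that share a value of $f$, at most one is not a singleton.

Conditions (S1) and (S2) make the sampler correct, and (S3) and (S4) make it efficient. We give each pair $m\preceq j$ a *rate* $u(m,j)$ and a *coin*.

- If $j=m$, the rate is 1 and the coin always returns 1.
- For a local pair, the rate is $\Lambda$ and the coin is $\mathrm{Coin}(j,m,\Lambda)$.
- For a distant pair, the rate is $(1+\varepsilon)\varepsilon^d$. The coin first runs $\mathrm{Cheap}(j,v_d)$. Only if this returns 1, it runs $\mathrm{Coin}(v_i,v_{i-1},\varepsilon)$ for $i=1,\dots,d$. It returns 1 if all $d+1$ calls do.

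In a valid scaffold, Lemma 1 and a telescoping product give
$$\mathbf P[\text{the coin of }(m,j)\text{ returns }1]=\frac{w_j}{u(m,j)\,w_m}.\tag{2}$$

> **Algorithm 1** (Pivot race). *Input:* a scaffold and a slate $S$.
>
> 1. Draw a uniformly random priority order on $S$. Set $V\leftarrow S$.
> 2. Let the *pivot* $m$ be the item of $V$ with highest priority in the first tier that meets $V$.
> 3. *Propose* an item $j\in V$ with probability proportional to $u(m,j)$, and toss the coin of $(m,j)$. If it returns 1, append $j$ to the output and remove it from $V$.
> 4. If $m\in V$, go to step 3. Otherwise, if $V\neq\varnothing$, go to step 2.

The cost depends on
$$\Phi(S)=\sum_{\text{tiers }U}|U\cap S|\ln|U\cap S|\ \le\ |S|\ln|S|.$$

**Lemma 2.** *With a valid scaffold, the output of Algorithm 1 has law exactly $\mathrm{PL}_w(S)$, and the expected number of comparisons is at most*
$$(1+O(\varepsilon))\,\Phi(S)+O(\Lambda^3|S|).$$
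*With any scaffold, the expected number is $O(\Lambda^2|S|^2)$.*

*Proof (sketch).* Exactness follows from (2). A tier with $s$ items in the slate supplies at most $H_s$ pivots on average. Each item pays about one comparison for every pivot at depth 0, and geometrically less for deeper ones. Proposals within local pairs are either few or likely to be accepted. The full proof is in Appendix A.2. ∎

### 3.3 The Cost of One Ranking

Large tiers make Algorithm 1 expensive. They also make the scaffold cheap to build, because items in the same tier need not be ordered. The next lemma shows that the saving covers the expense.

**Lemma 3.** *Let $0<\delta\le1/8$, $L=\ln(n/\delta)$, $R\ge R_0:=(12/\varepsilon^2)^4$ and $\Lambda=R^{12}$. There is a procedure that always returns a scaffold, and an event $\mathcal G$ of probability at least $1-\delta$ on which the scaffold is valid. Its number $C$ of comparisons satisfies*
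$$\mathbf E[C]+\frac{\mathbf E[\Phi([n])\mathbf 1_{\mathcal G}]}{\ln2}\le(1+O(\varepsilon))\,n\log_2n+O_\varepsilon\Big(\frac{nL}{\ln R}+\Lambda n\Big).$$

*Proof (sketch).* We extract well-separated anchors from a small random sample. The other items are placed among the anchors by binary search, with one comparison per step. An item that is misplaced by a factor $R$ can be exposed with only $O_\varepsilon(1+L/\ln R)$ comparisons, so all placements can be checked cheaply. The few items that fail the check are treated again with more care. The full proof is in Appendix A.3. ∎

Together, the two lemmas give our main result.

**Theorem 2.** *For $0\le\delta\le1/8$,*
$$N(n,\delta)=\Theta\Big(n\cdot\min\Big\{n,\ \ln n+\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big\}\Big),$$
*where the minimum is $n$ if $\delta=0$. Moreover, if $\delta\to0$ and $\ln(1/\delta)=o(\ln n\cdot\ln\ln n)$ as $n\to\infty$, then*
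$$N(n,\delta)=(1+o(1))\,n\log_2n.$$

*Proof.* Theorem 1 gives $N(n,\delta)=O(n^2)$. For $\delta>0$, let $L=\ln(n/\delta)$. Apply Lemma 3 with error $\delta/n^2$ and $R=\max\{R_0,L^{1/72}\}$, and then run Algorithm 1 on $[n]$.

Conditionally on $\mathcal G$ the output is exact, so the sampler is $\delta$-accurate. The complement of $\mathcal G$ adds $O(\Lambda^2)$ to the expected cost of Algorithm 1. Since $1/\ln2>1$ and $\Lambda^3=O_\varepsilon(\sqrt L)$, Lemmas 2 and 3 give
$$N(n,\delta)\le(1+O(\varepsilon))\,n\log_2n+O_\varepsilon(nL/\ln L).$$
For the first claim, take $\varepsilon=1/10$ and use $L/\ln L\le\ln n+\ln(1/\delta)/\ln\ln(1/\delta)$. For the second, $L/\ln L=o(\ln n)$ and $\varepsilon$ is arbitrary. The matching lower bounds are proved in Appendix B.1. ∎

### 3.4 Listwise Versus Pairwise Feedback

A *listwise learner* chooses slates adaptively, receives an independent PL ranking of each, and then produces an output. A single scaffold serves all its queries, so the error of the simulation does not grow with their number.

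**Theorem 3.** *Let $0<\delta\le1/8$.*

1. *Consider a listwise learner that makes at most $T$ queries, on slates of size at most $k$. There is a pairwise learner whose output, for every $w$, is within total-variation distance $\delta$ of the listwise learner's output. Its expected number of comparisons is at most*
$$(1+\varepsilon)\,Tk\ln k+O_\varepsilon\big(Tk+n\ln(n/\delta)\big).$$
2. *For all $T\ge1$ and $k\le n$, there is such a listwise learner, with a one-bit output, for which every pairwise learner with this guarantee needs $(1-6\delta-o(1))\,Tk\ln k$ expected comparisons in the worst case over $w$. Here $o(1)\to0$ as $k\to\infty$, uniformly in $T$ and $n$.*

*Proof.* For the first part, apply Lemma 3 once, with $R=R_0$ and error $\delta/n$. Answer each query with a fresh run of Algorithm 1. On $\mathcal G$, the entire interaction has exactly the right law, and each answer costs at most $(1+O(\varepsilon))k\ln k+O_\varepsilon(k)$. The complement of $\mathcal G$ contributes $(\delta/n)\,O_\varepsilon(Tk^2)=O_\varepsilon(Tk)$. Rescaling $\varepsilon$ gives the claim. The second part is proved in Appendix B.2. ∎

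Thus every upper bound for listwise feedback under the PL model transfers to comparisons, and every lower bound for comparisons transfers to listwise feedback. If the learner sees only the winner of each slate, Theorem 1 gives an exact simulation with $O(Tk)$ comparisons and no preprocessing.

## 4 Conclusion

Drawing a Plackett–Luce ranking from noisy comparisons, with polynomially small error, costs asymptotically the same as sorting without noise. Over many draws, the optimal worst-case cost falls from $n\log_2n$ to $n\ln n$ per ranking. With no error at all, one ranking costs $\Theta(n^2)$.

We have not optimized the lower-order terms, and their constants are too large for practical use. We also leave open the leading constant for exact sampling, and the analogous question for other random-utility models.

## Appendix A. Proofs

### A.1 Theorem 1

It suffices to draw one item $j$ with probability $w_j/w([n])$ using $O(n)$ comparisons in expectation, since we can then remove it and repeat. We run independent copies of the following trial until one succeeds.

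1. Let $m$ be the winner of a knockout tournament of depth $\lceil\log_2n\rceil$.
2. Compare each $j\neq m$ to $m$ until $m$ wins. Let $M$ be one plus the total number of losses of $m$ in this step.
3. Mark each $j\ne m$ if it beats $m$ with handicap $1/M$. Mark $m$ with probability $1/(1+M)$. If exactly one item is marked, succeed and return it.

Let $r_j=w_j/w_m$ and $\rho=\sum_jr_j$. Given $m$ and $M$, the trial returns $j$ with probability
$$\frac{r_j/M}{\prod_i(1+r_i/M)}.$$
This is proportional to $w_j$, so the output is exact. The probability of success is at least $(\rho/M)e^{-\rho/M}$.

Given $m$, the variable $M$ has mean $\rho$ and variance $\sum_{j\ne m}r_j(1+r_j)\le\rho^2$. The Paley–Zygmund inequality gives $\mathbf P[M\ge\rho/2]\ge1/8$, and Markov's inequality gives $\mathbf P[M>16\rho]\le1/16$. Hence a trial succeeds with probability bounded below by a constant.

A trial makes at most $n+2(n+\mathbf E\rho)$ comparisons in expectation. We claim that the winner $m$ of a knockout tournament of depth at most $d$ on a set $A$ satisfies
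$$\mathbf E[1/w_m]\le2^d/w(A).$$
This is clear for a single item. Given finalists $x$ and $y$ from the halves $A_1$ and $A_2$, the expectation is $2/(w_x+w_y)=2\varphi(1/w_x,1/w_y)$, where $\varphi(s,t)=st/(s+t)$ is concave and increasing. By Jensen's inequality and induction,
$$\mathbf E[1/w_m]\le2\varphi\big(2^{d-1}/w(A_1),\,2^{d-1}/w(A_2)\big)=2^d/w(A).$$
Therefore $\mathbf E\rho\le2n$, and Wald's identity completes the proof. ∎

### A.2 Lemmas 1 and 2

*Proof of Lemma 1.* The procedure $\mathrm{Coin}(j,i,u)$ starts with $c=1/u$ and $\ell=1$. Stage $t=1,2,\dots$ runs as follows.

1. While $0<\ell<4^t$, compare $j$ to $i$ with handicap $c$. Decrease $\ell$ by one if $j$ wins, and increase it by one otherwise.
2. If $\ell=0$, return 1.
3. Otherwise, return 0 with probability $1-2^{-2^t}$. With the remaining probability, multiply $c$ by $2^{2^{-t}}$ and begin the next stage.

We always have $1/u\le c\le2/u$, so a step of the walk costs $O(u+1/u)$ comparisons in expectation. A simple random walk with any fixed bias leaves an interval of length $s$ in $O(s^2)$ expected steps. Stage $t+1$ is reached with probability at most $2^{-2^t}$. The expected number of steps is therefore $O(1+\sum_t16^{t+1}2^{-2^t})=O(1)$, whatever the weights.

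Let $Y=(cr)^\ell$ while the procedure runs, and let $Y$ be the output afterwards. A step of the walk preserves the expectation of $Y$, because
$$\frac{cr}{1+cr}(cr)^{\ell-1}+\frac1{1+cr}(cr)^{\ell+1}=(cr)^\ell.$$
So does step 3, which multiplies $Y$ by $2^{2^t}$ with probability $2^{-2^t}$ and by zero otherwise. If $r\le u/2$, then $0\le Y\le1$. By optional stopping, the expected output is $r/u$.

The procedure $\mathrm{Cheap}(j,i)$ makes one ordinary comparison and returns 0 if $i$ wins. If $j$ wins, it returns 1 with probability $1/(1+\varepsilon)$ and returns $\mathrm{Coin}(j,i,\varepsilon)$ otherwise. Its expected cost is at most $1+\frac r{1+r}\,\varepsilon\cdot O(1/\varepsilon)$. If $r\le\varepsilon/2$, it returns 1 with probability
$$\frac r{1+r}\Big(\frac1{1+\varepsilon}+\frac\varepsilon{1+\varepsilon}\cdot\frac r\varepsilon\Big)=\frac r{1+\varepsilon}.\qquad∎$$

*Proof of Lemma 2.* Call a proposal *accepted* if its coin returns 1. At a proposal with pivot $m$ and remaining set $V$, let $\bar u=\sum_{j\in V}u(m,j)$. In a valid scaffold, (2) shows that $j$ is proposed and accepted with probability $w_j/(w_m\bar u)$. The next output item is thus $j$ with probability $w_j/w(V)$, whatever the priorities and the past. Hence the output has law $\mathrm{PL}_w(S)$ and is independent of the priorities.

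Let $X_{mj}$ be the number of proposals of $j\ne m$ made while $m$ is the pivot. Then $\mathbf E X_{mj}=u(m,j)\,\theta_{mj}$, where
$$\theta_{mj}=\mathbf E\sum_{\text{proposals}}\mathbf 1\{m\text{ is the pivot and }j\in V\}/\bar u.$$
The pivot itself is proposed with probability $1/\bar u$, and this removes it. In any scaffold, therefore,
$$\theta_{mj}\le\mathbf P[m\text{ is ever the pivot}].\tag{3}$$
In a valid scaffold, counting acceptances of $j$ also gives
$$\theta_{mj}=\frac{w_m}{w_j}\,\mathbf P[j\text{ is output while }m\text{ is the pivot}].\tag{4}$$

Define the *price* of a pair as its rate times the expected cost of its coin. The expected total cost is the sum over pairs of $\theta_{mj}$ times the price. In any scaffold, a local pair has price $O(\Lambda^2)$, and a distant pair has price $O(\varepsilon^d(1+d/\varepsilon))=O(1)$. With (3), this proves the last claim of the lemma. It also follows from (3) that the algorithm halts almost surely.

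Now assume that the scaffold is valid. By (4), the local pairs with $w_m\le\Lambda w_j$ contribute $O(\Lambda^3|S|)$. By (3) and (S3), so do the other local pairs.

For a distant pair, $\mathrm{Cheap}$ costs $1+O(\varepsilon)$ and returns 1 with probability at most $\varepsilon$. The price is thus at most $\kappa_d$, where $\kappa_0=1+O(\varepsilon)$ and $\kappa_d=O(d\varepsilon^d)$ for $d\ge1$. In particular, $\sum_d\kappa_d=1+O(\varepsilon)$.

A pivot has higher priority than every member of its tier that is output after it. As the priorities are independent of the output, a tier $U$ supplies at most $H_{|U\cap S|}$ pivots in expectation. Let $k_s$ be the largest value of $|U\cap S|$ among the tiers with $f=s$, or zero if there is none. By (S4), the expected number of pivots with $f=s$ is at most $\Lambda+\ln\max\{1,k_s\}$.

By (3), the pairs of depth $d$ satisfy
$$\sum\theta_{mj}\le\Lambda|S|+\sum_U|U\cap S|\ln\max\{1,k_{g(U)-d}\}\le\Lambda|S|+\Phi(S)+\sum_Uk_{g(U)-d}.$$
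Here we used $\ln\max\{1,x\}\le\ln y+x/y$ for $y\ge1$. The last sum is at most $\Lambda\sum_sk_s\le\Lambda|S|$, again by (S4). Multiplying by $\kappa_d$ and summing over $d$ concludes the proof. ∎

### A.3 Lemma 3

Let $\Gamma=\varepsilon^{-2}$, and set
$$\eta_0=\varepsilon\delta/n^2,\qquad\eta_1=R^{-12},\qquad q=\lceil2\ln(2n^2/\delta)/\ln R\rceil.$$
We first describe two tests and a search routine.

**The test Far.** For $\lambda\ge1$, $\mathrm{Far}(i,j,\lambda)$ answers yes or no. A yes is *correct* if $w_i\ge\lambda w_j$, and a no is *correct* if $w_i\le2\lambda w_j$. The test only has to distinguish a winning probability of $j$ above $1/(1+\lambda)$ from one below $1/(1+2\lambda)$. By a Chernoff bound, $O(\lambda\ln(1/\eta))$ comparisons give error probability at most $\eta$.

**The test Lead.** $\mathrm{Lead}(i,j,c)$ compares $i$ to $j$ with handicap $c$, up to $6q+\lceil72\ln(1/\eta_1)\rceil$ times. It *passes* if $i$ ever has $q$ more wins than $j$. Let $y=cw_i/w_j$ be its odds. The gambler's ruin formula and Hoeffding's inequality give, respectively,
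$$\mathbf P[\text{pass}]\le y^q,\qquad\qquad\mathbf P[\text{fail}]\le\eta_1\quad\text{if }y\ge2.\tag{5}$$

**Ladders.** A *ladder* is a list of items $a_1,\dots,a_K$, called *anchors*. It is *sound* if $w_{a_h}\ge\Gamma w_{a_{h+1}}$ for all $h$. For $0\le h\le K$, *gap* $h$ is the position between $a_h$ and $a_{h+1}$. Tests and conditions that involve the missing anchors $a_0$ and $a_{K+1}$ are omitted throughout.

The routine $\mathrm{Locate}(x,\lambda,\eta)$ makes up to $A=\lceil\log_2(2/\eta)\rceil$ attempts. An attempt descends a binary search tree on the anchors, with one comparison per node, and ends in some gap $h$. It then runs $\mathrm{Far}(a,x,\lambda)$ and $\mathrm{Far}(x,a,\lambda)$ for $a\in\{a_h,a_{h+1}\}$, each with error $\eta/(8A)$.

- If both answers for some $a$ are no, the routine *attaches* $x$ to $a$. This result is *correct* if their weights are within a factor $2\lambda$.
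- Otherwise, if $\mathrm{Far}(a_h,x,\lambda)$ and $\mathrm{Far}(x,a_{h+1},\lambda)$ say yes, it returns gap $h$. This result is *correct* if $\lambda w_{a_{h+1}}\le w_x\le w_{a_h}/\lambda$.
- Otherwise, the attempt fails. After $A$ failures, the routine returns gap 0.

An attempt is *clean* if the heavier item wins every comparison of the descent in which the weights differ by a factor at least $1/\varepsilon$.

**Lemma 4.** *Let the ladder be sound, $\lambda\in\{\Gamma,3\Gamma\}$ and $\eta\le\varepsilon$. Each attempt is clean with probability at least $1-3\varepsilon$. The expected number of attempts is at most $1+8\varepsilon$, and the result is correct with probability at least $1-\eta$.*

*Proof.* A descent meets each anchor at most once. It is therefore unclean with probability at most $2\varepsilon\sum_{i\ge0}\Gamma^{-i}\le3\varepsilon$.

If the descent ends in gap $h$, then $x$ lost to $a_h$ and beat $a_{h+1}$. For a clean attempt, this implies
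$$\varepsilon w_{a_{h+1}}<w_x<w_{a_h}/\varepsilon.\tag{6}$$
If the tests are also correct, then $\mathrm{Far}(x,a_h,\lambda)$ and $\mathrm{Far}(a_{h+1},x,\lambda)$ say no. Whatever the other two answers are, the attempt does not fail.

Each attempt thus fails with probability at most $4\varepsilon\le1/2$, which bounds the expected number of attempts. The result is correct unless some test errs or all $A$ attempts are unclean. This has probability at most $\eta/2+2^{-A}\le\eta$. ∎

Apart from its descent, an attempt costs $O_\varepsilon(\ln(1/\eta))$ comparisons. To *insert $x$ with error $\eta$*, we run $\mathrm{Locate}(x,\Gamma,\eta)$ with a balanced search tree. If it returns a gap, $x$ becomes a new anchor there.

> **Algorithm 2** (Coarse sort).
>
> 1. Sample each item independently with probability $R^{-4}$. Insert the sampled items, with error $\eta_0$, into an initially empty *main* ladder. Call its gaps the *original* gaps.
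> 2. Run $\mathrm{Locate}(x,3\Gamma,\eta_1)$ for each other item $x$. If it returns a gap, call $x$ a *stray* of that gap.
> 3. If a gap has more than $R^8$ strays, *flag* them all. Otherwise, insert them with error $\eta_1$ into an initially empty *auxiliary* ladder for that gap. List them in the order of their auxiliary anchors, where an anchor counts as attached to itself and ties are arbitrary.
> 4. For each unsampled $x$ attached to a main or auxiliary anchor $a\neq x$, run $\mathrm{Lead}(x,a,12\Gamma)$ and $\mathrm{Lead}(a,x,12\Gamma)$. For each nonempty auxiliary ladder $y_1,\dots,y_s$, in gap $h$, run $\mathrm{Lead}(\cdot,\cdot,1)$ on the consecutive pairs of $a_h,y_1,\dots,y_s,a_{h+1}$. If a test that involves a stray fails, flag all strays of its gap. If any other test fails, flag its unsampled item.
> 5. Discard the placement of each flagged item and insert it into the main ladder with error $\eta_0$. Whenever this creates an anchor inside an original gap, flag the strays of that gap too. Each flagged item is inserted once and ceases to be a stray.
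> 6. Scan the main anchors from last to first, forming groups. The last anchor opens a group. Each further anchor $a$ opens a new group if $\mathrm{Far}(a,b,R^3)$ says yes, where $b$ opened the current group. Otherwise it joins the current group.
> 7. Number the groups $1,\dots,G$ in ladder order. Let $b'_t$ and $b_t$ be the first and last anchors of group $t$. Call group $t\ge2$ *close* if $\mathrm{Far}(b_{t-1},b'_t,R^3)$ says no.
>
> The tests in steps 6 and 7 have error $\eta_0$.

The search trees in step 2 adapt to the data. Let $\nu_h$ be one plus the number of earlier items whose first attempt in this step ended in gap $h$, so that $\sum_h\nu_h\le3n$. For any positive probabilities $p_h$, there is a binary search tree in which gap $h$ has depth at most $\log_2(1/p_h)+2$ (Gilbert and Moore, 1959). We take $p_h\propto\nu_h$. Gap $h$ then has depth at most $\log_2(n/\nu_h)+4$.

**The scaffold.** After step 5, every remaining stray lies in an original gap that is still a gap of the main ladder. For $0\le t\le G$, let $Z_t$ be the set of strays after group $t$ and before group $t+1$. Then $|Z_t|\le R^8$. Let $U_t$ consist of the anchors of group $t$, the items attached to them, and the strays between them.

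The tiers are, in order,
$$Z_0,\ U_1,\ Z_1,\ \dots,\ U_G,\ Z_G,$$
where each $Z_t$ is split into singletons, listed as in step 3. We set
$$(f(x),g(x))=\begin{cases}(t+1,\ t-1)&\text{if }x\in Z_t,\\(t,\ t-2)&\text{if }x\in U_t\text{ and group }t\text{ is close},\\(t,\ t-1)&\text{if }x\in U_t\text{ otherwise}.\end{cases}$$

*Proof of Lemma 3.* We prove validity first, and then bound the cost.

**The event $\mathcal G$.** Call the insertions and tests with error $\eta_0$ the *careful calls*. There are at most $3n$ of them, and the main ladder is sound as long as they are correct. All of them are correct except with probability at most $3n\eta_0\le\delta/(2n)$.

Condition on steps 1–3, and view $\mathrm{Lead}(i,j,\cdot)$ as an arc from $i$ to $j$. Consider an ordered pair $(x,y)$ with $w_y>Rw_x$ that is joined by a directed path containing at most two arcs of handicap $12\Gamma$. Fix one such path. Its tests are independent and their odds telescope. By (5), they all pass with probability at most
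$$\big((12\Gamma)^2w_x/w_y\big)^q\le R^{-q/2}\le\delta/(2n^2).$$

Let $\mathcal G$ be the event that all careful calls are correct and that none of these fixed paths passes all its tests. Then $\mathbf P[\mathcal G]\ge1-\delta$. On $\mathcal G$, the final placement has three properties.

- An item attached to a main anchor is within a factor $R$ of it.
- A stray $x$ between consecutive main anchors $a$ and $a'$ satisfies $w_{a'}/R\le w_x\le Rw_a$.
- If a stray $x$ is listed before a stray $y$ of the same gap, then $w_y\le Rw_x$.

**Validity.** On $\mathcal G$, we have $w_{b_{t+1}}\le w_{b_t}/R^3$ and $w_{b'_t}\le2R^3w_{b_t}$. Moreover,
$$\frac{w_{b_t}}R\le w_x\le Rw_{b'_t}\quad(x\in U_t),\qquad\frac{w_{b'_{t+1}}}R\le w_x\le Rw_{b_t}\quad(x\in Z_t).\tag{7}$$

Let $m\preceq j$. The ratio $w_j/w_m$ is at most $2R^5$ if both items are in the same $U_t$, at most $R$ if both are in the same $Z_t$, and at most $R^2$ otherwise. This proves (S1).

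For a distant pair, (7) gives $w_m\ge w_{b_{f(m)}}/R$. We also have $w_j\le w_{b_{g(j)}}/R^2$, by considering three cases.

- If $j\in Z_t$, use $w_{b_t}\le w_{b_{t-1}}/R^3$.
- If $j\in U_t$ and group $t$ is close, use $w_{b'_t}\le w_{b_{t-1}}\le w_{b_{t-2}}/R^3$.
- If $j\in U_t$ and group $t$ is not close, use $w_{b'_t}\le w_{b_{t-1}}/R^3$.

Every ratio along the route is therefore at most $1/R\le\varepsilon/2$. This proves (S2).

Say that the items of $U_t\cup Z_t$ have *level* $t$. In a local pair, the levels differ by at most two. A slate $S$ thus contains at most $5R^8|S|$ local pairs with a member in some $Z_t$. Any other local pair lies within one $U_t$, or in $U_{t-1}\times U_t$ with group $t$ close. In both cases $w_m/w_j\le R^2(2R^3)^3\le\Lambda$. This proves (S3).

Finally, the value $f=t$ is taken only on $Z_{t-1}\cup U_t$, and $g=t$ only on $U_{t+1}\cup Z_{t+1}\cup U_{t+2}$. This proves (S4).

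**Few items are flagged.** Suppose that the insertions of step 1 are correct. Call an unsampled item *faulty* in any of the following cases:

- its result in step 2 is incorrect;
- its insertion in step 3 is incorrect although the auxiliary ladder was sound;
- it takes part in a failed Lead test with odds at least 2.

There are $O(n)$ Lead tests. By Lemma 4 and (5), the number $F$ of faulty items has expectation $O(nR^{-12})$. We now count the items flagged before any careful call is incorrect.

A correctly attached item has odds at least $12\Gamma/(6\Gamma)=2$ in both of its tests. Hence every flagged item that was not a stray is faulty.

Next, consider a gap with at most $R^8$ strays, none of them faulty. Its auxiliary ladder is sound, and all its tests have odds at least 2, so they pass. Its strays can be flagged only if an item from outside the gap becomes an anchor inside it. Such an item is faulty, because a correctly located stray can become an anchor only in its own original gap. Each faulty item is thus responsible for at most two gaps of this size, and these gaps contribute at most $2R^8F$ flagged items.

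It remains to consider the gaps with more than $R^8$ strays. Those in which at least half of the strays are faulty contribute at most $2F$ items. In any other such gap, more than half of the strays are correctly located. Their weights lie in an interval that is a factor $3\Gamma$ away from all anchors of step 1. This interval contains no sampled item, since sampled items are within a factor $2\Gamma$ of an anchor.

In the true order of the weights, these strays therefore belong to a run of more than $R^8/2$ consecutive unsampled items. The run that contains a given item has expected length at most $2R^4$. By Markov's inequality, at most $4n/R^4$ items lie in such long runs on average.

Altogether, $O(n/R^4)$ items are inserted into the main ladder, in expectation, before any careful call is incorrect.

**Cost.** While the careful calls are correct, each item inserted into the main ladder costs $O_\varepsilon(R^3L)$ in expectation over steps 1, 5, 6 and 7. The total is $O_\varepsilon(nL/R)$. Steps 3 and 4 and the tests of step 2 cost $O_\varepsilon(n(q+\ln^2R))$. By Lemma 4, the repeated descents of step 2 cost $O(\varepsilon n\ln n)$ on a sound ladder.

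Some careful call is incorrect with probability at most $e^{-L}$. Steps 1, 2, 5, 6 and 7 never make more than $O_\varepsilon(nR^3L^2)$ comparisons, so this event contributes $O_\varepsilon(nR^3)$.

Only the first descents of step 2 remain. Let $h(x)$ be the gap in which the first descent of $x$ ends, and let $n_h$ be the number of items with $h(x)=h$. These descents cost at most
$$\sum_h\sum_{i=1}^{n_h}\Big(\log_2\frac ni+4\Big)\le\sum_x\log_2\frac n{n_{h(x)}}+O(n).$$
Outside $\mathcal G$, we bound the last sum by $n\log_2n$. On $\mathcal G$, the items with an unclean first attempt contribute at most $3\varepsilon n\log_2n$ in expectation.

For a tier $U$, let $n_{U,h}$ count its items whose first attempt is clean and ends in gap $h$. On $\mathcal G$, the weights in $U$ are within a factor $\Lambda$ of each other. By (6) and soundness, only $O(\ln\Lambda)$ of the $n_{U,h}$ are nonzero. Using $y\log_2(|U|/y)\le|U|$, we find that these items contribute at most
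$$\sum_hn_{U,h}\log_2\frac n{n_{U,h}}\le|U|\log_2\frac n{|U|}+O(|U|\ln\Lambda).$$
The sum over all tiers is $n\log_2n-\Phi([n])/\ln2+O(n\ln\Lambda)$. Adding the other costs, with $q=O(1+L/\ln R)$, proves the lemma. ∎

## Appendix B. Lower Bounds

In this appendix, $Q$ denotes the worst-case expected number of comparisons of the algorithm under consideration. We may assume that it is finite.

### B.1 Theorem 2

**The sorting term.** Let $\pi$ be a uniformly random ranking, and give the item in position $i$ weight $M^{-i}$. As $M\to\infty$, a $\delta$-accurate sampler outputs $\pi$ with probability at least $1-\delta-o(1)$.

Once its private randomness is fixed, the sampler has at most $2^s$ complete transcripts of length at most $s$, each with a single output. It therefore outputs $\pi$ within $s$ comparisons with probability at most $2^s/n!$. Taking $s=\log_2((n-1)!)$ gives
$$Q\ge(1-\delta-1/n)\log_2((n-1)!).\tag{8}$$
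This is $\Omega(n\ln n)$, and it is $(1-o(1))\,n\log_2n$ if $\delta\to0$.

**The accuracy term.** Let $D=\ln(1/\delta)$. By (8), we may assume that $D\ge25$ and $n\ge11$. Suppose first that $D\le n\ln n$.

When all weights equal 1, some item $x$ loses at most $Q/n$ comparisons in expectation. Let $E$ be the event that $x$ loses at most $8Q/n$ comparisons and is not among the first $\lfloor n/2\rfloor$ items of the output. Then
$$\mathbf P[E]\ge\tfrac12-\delta-\tfrac18\ge\tfrac14.$$

Now raise the weight of $x$ to $D^2$. In (1), a win of $x$ becomes more likely, and the probability of a loss shrinks by a factor at most $D^2$. The new probability of $E$ is thus at least $\frac14D^{-16Q/n}$. By accuracy, it is at most
$$\delta+(1+D^2/n)^{-\lfloor n/2\rfloor}\le2e^{-D/6}.$$
For the last inequality, note that $\frac n3\ln(1+D^2/n)$ is at least $D^2/6$ if $D\le\sqrt n$, at least $\frac n3\ln2$ if $\sqrt n\le D\le n$, and at least $\frac n3\ln n$ if $n\le D\le n\ln n$. In each case it is at least $D/6$. Consequently,
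$$\frac Qn\ge\frac{D/6-\ln8}{16\ln D}\ge\frac D{192\ln D}.$$

If $D>n\ln n$, including the case $\delta=0$, the sampler is also $n^{-n}$-accurate. The bound for $D=n\ln n$ then gives $Q=\Omega(n^2)$. Together with (8), this completes the proof. ∎

### B.2 Theorem 3

We may assume that $k$ is large. Fix a slate with $a=\lceil k/\ln k\rceil$ items called *heavy* and $b=k-a$ items called *light*. The learner queries this slate $T$ times. It outputs 1 if all heavy items precede all light items in every ranking.

Let $\mathbf P_\rho$ refer to the model in which the light items have weight $\rho$ and all other items have weight 1. Take $\rho=1/(TbH_a)$. Using $\ln(1+y)\ge y/(1+y)$, the listwise learner outputs 1 with probability
$$\prod_{j=1}^a\Big(1+\frac{b\rho}j\Big)^{-T}\le\exp\Big(-\frac1{1+b\rho}\Big)\le e^{-1+1/H_a}.$$

Now run the pairwise learner under $\mathbf P_{\rho'}$, where $\rho'\to0$, and let $C$ be its number of comparisons. It outputs 1 with probability at least $1-\delta-o(1)$. The probability that a light item ever beats an item of weight 1 is at most $\rho'Q=o(1)$.

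By (1), a run without such a win is at least $e^{-\rho C}$ times as likely under $\mathbf P_\rho$ as under $\mathbf P_{\rho'}$. Jensen's inequality gives
$$\mathbf P_\rho[\text{output }1]\ge\mathbf E_{\rho'}[e^{-\rho C}]-\delta-o(1)\ge e^{-\rho Q}-\delta-o(1).$$
Letting $\rho'\to0$ and comparing the two learners, we obtain $e^{-\rho Q}\le e^{-1+1/H_a}+2\delta$. Hence
$$Q\ge(1-1/H_a-6\delta)\,TbH_a.$$
Since $bH_a=(1-o(1))\,k\ln k$, the claim follows. ∎
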